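# A Tight $\sqrt{\log N}$ Hardness of Approximation for Kullback–Leibler Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of representing $N$ probability distributions by $k$ centers with the least average Kullback–Leibler (KL) divergence. This is the information bottleneck problem with a $k$-valued representation. The published bounds on its approximability are far apart: a ratio of $O(\log N)$ is achievable, and a ratio of $1+\epsilon$ is NP-hard. We prove that, under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(\sqrt{\log N})$, even if it may use $k\,e^{o(\sqrt{\log N})}$ centers. The bound is tight on instances whose optimal cost is at least one nat. For the minimum entropy impurity problem, we exclude every ratio $o(\sqrt{\log N}/\log\log N)$. The reduction filters the words of an algebraic geometry code through random polynomial equations. A satisfying assignment lowers the degree of these equations by one along many directions, and this is what allows large clusters to exist.

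## 1 Introduction

A basic task in learning is to replace each input by one of $k$ labels while losing little information about a target variable. Identifying each input with the conditional distribution of the target turns this task into the clustering of distributions under the KL-divergence. It has been studied as distributional clustering (Pereira et al., 1993; Dhillon et al., 2003), as the hard information bottleneck (Slonim and Tishby, 1999), as Bregman clustering (Banerjee et al., 2005), and as channel quantization (Kurkoski and Yagi, 2014).

Euclidean $k$-means can be approximated within a constant factor. The KL-divergence, however, is unbounded and obeys no approximate triangle inequality, and much less is known about it. Ackermann et al. (2010) gave an approximation scheme for fixed $k$ and probabilities bounded away from zero. For arbitrary inputs, Chaudhuri and McGregor (2008) obtained the ratio $O(\log N)$ by comparison with the Hellinger distance. For the related entropy impurity objective on $d$ symbols, Cicalese et al. (2019) obtained $O(\log^2\min(k,d))$. On the negative side, Ackermann et al. (2011) proved NP-hardness, and Cicalese and Laber (2018) proved APX-hardness. To our knowledge, no super-constant lower bound has been published.

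In this work, we show that the polynomial-time barrier lies at $\sqrt{\log N}$.

**Contributions:** Our results are the following.

- Under a standard worst-case hypothesis, we show that instances of constant cost cannot be distinguished from instances of cost $\Omega(\sqrt{\log N})$. No lower-order factor is lost. The result applies to both the average and the maximum divergence, and it tolerates a super-polylogarithmic increase in the number of centers.
- We deduce that the entropy impurity cannot be approximated within $o(\sqrt{\log N}/\log\log N)$, or within $o(\log d/\log\log d)$.
- As a complement, we give a short sampling argument showing that the gap cannot be widened.

Our reduction is exponentially large, with a small exponent. In this respect it resembles birthday repetition (Aaronson et al., 2014) and its use for densest subgraph (Manurangsi, 2017). Like the reduction of Lin (2018), it uses a random object to turn a small advantage in a counting argument into a large gap. The graph reductions plant a *single* dense structure. For clustering, almost *every* point must lie in a good cluster, although the points are generated without knowing the satisfying assignment. The degree-lowering construction of Section 4 is designed to meet this requirement.

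**Notations.** We write $[n]=\{1,\dots,n\}$ and $D_{KL}(P\|Q)=\sum_x P(x)\ln(P(x)/Q(x))$. Entropies are in nats. Throughout, $q=2^{14}$ and $\mathbb F$ is the field with $q$ elements. The rank of a subset of $\mathbb F^h$ is the dimension of its linear span. For a linear space $\mathcal F$ of functions and a set $\Omega$, we write $\dim(\mathcal F|\Omega)$ for the dimension of the space of restrictions to $\Omega$.

## 2 Problem setup

**Data.** An instance consists of an integer $k$ and distributions $P_1,\dots,P_N$ on an alphabet of size $d$. We call these distributions *points*.

**Cost.** A solution consists of $k$ arbitrary distributions $Q_1,\dots,Q_k$, called *centers*. Its cost is
$$\frac1N\sum_{i\in[N]}\min_{j\in[k]}D_{KL}(P_i\|Q_j).$$
The least cost is denoted by $\mathrm{OPT}$. If $I$ is uniform on $[N]$ and $X\sim P_I$, then $\mathrm{OPT}$ is the minimum of $H(X|T)-H(X|I)$ over $k$-valued functions $T$ of $I$.

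**Entropy impurity.** In this variant, the objective is $H(X|T)$. The optimal solutions are the same, but approximation is easier because of the added term $H(X|I)$.

**Complexity assumption.** We use the Gap Exponential Time Hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017). A formula is *$\eta$-far* if every assignment violates at least an $\eta$ fraction of its clauses.

**Definition 1 (Randomized Gap-ETH).** There are constants $\rho,\eta,\Delta>0$ such that no bounded-error randomized algorithm running in time $O(2^{\rho n})$ distinguishes satisfiable from $\eta$-far 3-CNF formulas on $n$ variables, each of which occurs in at most $\Delta$ clauses.

This is equivalent to the usual version with $O(n)$ clauses, by the linear-size degree reduction of Papadimitriou and Yannakakis (1991). We assume that every variable occurs, so the number of clauses $M$ lies in $[n/3,\Delta n]$.

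## 3 Approximability bounds for KL clustering

### 3.1 Lower bound

**Theorem 1.** *Assume randomized Gap-ETH. For every $a\ge1$ there are constants $L,c>0$ such that no randomized algorithm running in time $O(N^a)$ distinguishes the following two cases.*

- *(Yes) There are $k$ centers such that every point has divergence at most $L$ to some center.*
- *(No) For any $k\,e^{c\sqrt{\ln N}}$ centers, all but an $e^{-c\sqrt{\ln N}}$ fraction of the points have divergence at least $c\sqrt{\ln N}$ to every center.*

*This holds even for instances with $\mathrm{OPT}\ge1$, $\sqrt N\le k\le N$, $\ln d=\Theta(\sqrt{\ln N})$, and $H(P_i)\le\ln\ln N$ for all $i$.*

The reduction is described in Section 4 and analyzed in Appendix B. The Yes case is a second moment computation. In the No case, we first show that the points close to any one center can be described by lists of constant size. We then show that large lists of this kind would yield a nearly satisfying assignment.

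Choosing $a$ larger than the exponent of a given algorithm yields the following.

**Corollary 1.** *Under randomized Gap-ETH, no randomized polynomial-time algorithm achieves either of the following, even with $k\,e^{o(\sqrt{\log N})}$ centers:*

1. *ratio $o(\sqrt{\log N})$, $o(\sqrt{\log k})$, or $o(\log d)$ for KL clustering, with the average or the maximum divergence as the objective;*
2. *ratio $o(\sqrt{\log N}/\log\log N)$ or $o(\log d/\log\log d)$ for the entropy impurity.*

For the second item, note that the impurity is at most $L+\ln\ln N$ in the Yes case and $\Omega(\sqrt{\ln N})$ in the No case. We add two remarks.

i. Compared with Cicalese and Laber (2018), the inapproximability factor rises from $1+\epsilon$ to the square root of the ratio of Chaudhuri and McGregor (2008). Our hypothesis is stronger than their $\mathrm P\ne\mathrm{NP}$.

ii. The constants $L$ and $c$ depend on $a$. Hence, Theorem 1 does not exclude a ratio $\epsilon\sqrt{\ln N}$ in time $N^{f(\epsilon)}$.

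### 3.2 Tightness

**Theorem 2.** *A randomized polynomial-time algorithm finds $k$ centers of expected cost at most $3\sqrt{(1+\mathrm{OPT})\ln N}+O(1)$.*

The proof, in Appendix B.7, combines two known tools: the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012), and the Poisson functional representation of Li and El Gamal (2018). Together, the two theorems show that, under randomized Gap-ETH, the best polynomial-time ratio on instances with $\mathrm{OPT}\ge1$ is $\Theta(\sqrt{\log N})$.

## 4 Reduction using randomly tested codewords

In this section, we turn a formula $\varphi$ into a clustering instance.

### 4.1 Construction

**Parameters.** Put $A=10^6$ and $\beta=10^{-12}$. We choose the remaining constants in the order below, each sufficiently small or large in terms of $a,\rho,\eta,\Delta$ and its predecessors:

1. a small $\epsilon_0>0$;
2. a large integer $K$, with $\Sigma=[3]^K$ and $r=3^K-1$;
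3. a small $\xi>0$;
4. a large multiple $\ell$ of $100$;
5. a large $\kappa_0$.

All asymptotics are as $n\to\infty$ unless stated otherwise. Let $t$ be the largest number of the form $100\cdot128^i$ with $2\kappa_0t^2\le\epsilon_0n$. Set
$$h=4\lfloor\epsilon_0n/(4t)\rfloor,\qquad \kappa=h/t,\qquad m=3th/4 .$$
Then $\epsilon_0n/2\le th\le\epsilon_0n$, $\ \kappa_0\le\kappa\le2^{15}\kappa_0$, and $t^2\le m\le M$.

**Codes.** We need good codes over a fixed field with a multiplication property. Algebraic geometry codes play a similar role in the linear-length proofs of Ben-Sasson et al. (2016).

**Lemma 1.** *There are linear codes $C_1,C_8,C_9\subseteq\mathbb F^t$ such that:*

- *(a) $\dim C_z\ge(z/10-1/100)t$, and a nonzero word of $C_z$ has at most $zt/10$ zeros;*
- *(b) the coordinatewise product of a word of $C_1$ and a word of $C_8$ lies in $C_9$;*
- *(c) the projection of $C_9$ to any set of at most $t/2$ coordinates is onto.*

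*Proof.* Level $i$ of the tower of Garcia and Stichtenoth (1996) over $\mathbb F$ has at least $127\cdot128^i>t$ rational places and genus less than $128^i=t/100$. Fix $t$ rational places and one more, $p_\infty$. Let $C_z$ consist of the evaluations at these $t$ places of the Riemann–Roch space of $(zt/10)p_\infty$. The three properties follow from the Riemann–Roch theorem and by counting zeros and poles. ∎

Let $V=C_9\otimes\mathbb F^h$. Its elements, called *words*, are the tuples $y=(y_1,\dots,y_t)\in(\mathbb F^h)^t$ whose $h$ coordinate sequences all lie in $C_9$. We call $s\in[t]$ a *position* and $(s,x)\in[t]\times\mathbb F^h$ a *symbol*. The symbols of $y$ are the pairs $(s,y_s)$. Distinct words share at most $0.9t$ symbols.

**Cells.** Each position holds $3h/4$ *cells*, so there are $m$ cells in all. Each cell has $K$ *slots*, filled with independent uniformly random clauses of $\varphi$. A *label* $\sigma\in\Sigma$ of a cell selects one literal in each slot. A *conflict* is a pair $e=\{(u,\sigma),(u',\sigma')\}$ of labelled cells, at distinct positions, that select some literal and its negation.

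**Conflict polynomials.** For each cell $u$ and label $\sigma$, draw an independent uniformly random linear form $\alpha_{u,\sigma}$ on $\mathbb F^h$. For a conflict $e$ as above, with $u,u'$ at positions $s<s'$, define
$$f_e(x,x')=\prod_{\tau\ne\sigma}\alpha_{u,\tau}(x)\prod_{\tau\ne\sigma'}\alpha_{u',\tau}(x').$$
This polynomial is a product of $2r$ forms.

**Tests.** For $s<s'$, consider three spaces of functions $\mathbb F^h\times\mathbb F^h\to\mathbb F$:

- $\mathcal F^1_{ss'}$, the space of all functions;
- $\mathcal F^2_{ss'}$, the functions that are affine in each argument;
- $\mathcal F^3_{ss'}$, the span of all polynomials of degree at most $2r-1$ and of the $f_e$ for conflicts $e$ between $s$ and $s'$.

Draw $\theta_j$ independent uniformly random *tests* from $\mathcal F^j_{ss'}$, where
$$\theta_1=1,\qquad\theta_2=\Big\lfloor\frac{\kappa}{400(\ell+1)}\Big\rfloor,\qquad\theta_3=\Big\lfloor\frac{\kappa}{400(2\ell+1)^{2r-2}}\Big\rfloor .$$
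For large $\kappa_0$,
$$\theta_1q^{2\ell}+\theta_2(\ell+1)+\theta_3(2\ell+1)^{2r-2}\le 0.0075\,\kappa. \tag{1}$$
Given the cells and the forms, for every $\Omega\subseteq\mathbb F^h\times\mathbb F^h$,
$$\mathbb P\big(\text{the type-}j\text{ tests of }(s,s')\text{ vanish on }\Omega\big)=q^{-\theta_j\dim(\mathcal F^j_{ss'}|\Omega)}. \tag{2}$$
These events are independent across types and pairs of positions.

**Instance.** Symbols $(s,x)$ and $(s',x')$ with $s<s'$ are *compatible* if all tests of $(s,s')$ vanish at $(x,x')$. A word is *valid* if its symbols are pairwise compatible. For each valid word $y$, create the point $P_y$ that is uniform on the $t$ symbols of $y$. Let $N$ be the number of valid words, and set
$$k=\lfloor Nq^{-0.08\ell t}\rfloor .$$

### 4.2 Guarantees

**Proposition 1.** *With probability $1-o(1)$, we have $N\ge q^{th/3}$. If $\varphi$ is satisfiable, then with probability at least $0.95-o(1)$ there are $k$ centers such that every point has divergence at most $\ell\ln q$ to one of them.*

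For a set $X$ of symbols, let $Z(X)$ be the set of valid words with more than $0.9t$ symbols in $X$.

**Proposition 2.** *If $\varphi$ is $\eta$-far, then with probability at least $0.95-o(1)$, every set $X$ of at most $q^{t/8000}$ symbols satisfies $|Z(X)|\le q^{0.02\ell t}$.*

The reason for this gap is a count of degrees of freedom. A satisfying assignment chooses one form in each cell, and every $f_e$ contains a chosen form. Holding the chosen forms constant uses $3h/4$ of the $h$ dimensions at each position. Along the remaining directions all type-3 tests have degree at most $2r-1$, and $\theta_3$ is small enough that they vanish on many products of $\ell$-dimensional affine spaces.

If $\varphi$ is far from satisfiable, lowering the degree requires two forms in almost every cell. This would use about $3h/2$ dimensions, which are not available. The tests of types 1 and 2 reduce arbitrary clusters to ones for which this count is valid.

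## References

- S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- M. Ackermann, J. Blömer, C. Scholz. Hardness and non-approximability of Bregman clustering problems. ECCC TR11-015, 2011.
- M. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.
- A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. *JMLR*, 2005.
- I. Ben-Eliezer, R. Hod, S. Lovett. Random low-degree polynomials are hard to approximate. *Computational Complexity*, 2012.
- E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir, H. Stichtenoth. Constant rate PCPs for Circuit-SAT with sublinear query complexity. *J. ACM*, 2016.
- K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.
- F. Cicalese, E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.
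- F. Cicalese, E. Laber, L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.
- I. Dhillon, S. Mallela, R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 2003.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
- A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- B. Kurkoski, H. Yagi. Quantization of binary-input discrete memoryless channels. *IEEE Trans. Inf. Theory*, 2014.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
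- B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM*, 2018.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- F. Pereira, N. Tishby, L. Lee. Distributional clustering of English words. *ACL*, 1993.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- N. Slonim, N. Tishby. Agglomerative information bottleneck. *NIPS*, 1999.

# Appendices

Appendix A lists the questions that we leave open. Appendix B contains the proofs.

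## A Future directions

1. We use the gap in Gap-ETH to keep $K$, and hence the degree $2r$, constant. We do not know how to obtain Theorem 1 from ETH alone.
2. The lower bound applies to the unrestricted problem, but Theorem 2 matches it only when $\mathrm{OPT}$ is bounded below. We do not treat algorithms for $\mathrm{OPT}\to0$ here.
3. For the entropy impurity, our lower bound loses a factor $\log\log N$, which is the order of the entropy of our points.

## B Proofs

### B.1 Proof of Theorem 1

Codes as in Lemma 1 can be found by exhaustive search in time $q^{O(t^2)}$. The tests can be drawn in time $q^{O(h)}$, and $V$ can be enumerated in time $q^{O(th)}$. Hence, building the instance and running a time-$O(N^a)$ algorithm on it takes time $q^{O(a\,th)}$, with an absolute constant in the exponent. This is $O(2^{\rho n})$ for small $\epsilon_0$.

If $\varphi$ is satisfiable, Proposition 1 gives the Yes case with $L=\ell\ln q$.

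Suppose that $\varphi$ is $\eta$-far and that the conclusion of Proposition 2 holds. For a center $Q$, let $X$ be the set of symbols of $Q$-probability at least $q^{-t/8000}$. Then $|X|\le q^{t/8000}$. A valid word $y\notin Z(X)$ has at least $t/10$ symbols outside $X$, so
$$D_{KL}(P_y\|Q)\ge\frac{t\ln q}{80000}-\ln t\ge10^{-4}t .$$
Thus each center is within divergence less than $10^{-4}t$ of at most $q^{0.02\ell t}$ points. Any $kq^{0.04\ell t}$ centers therefore serve at most a $q^{-0.02\ell t}$ fraction of the points at that divergence. Since $\ln N\le\kappa t^2\ln q$, the No case holds with $c=10^{-4}(2^{15}\kappa_0\ln q)^{-1/2}$.

It remains to check the side conditions. We have $d=tq^h$, $H(P_y)=\ln t$, and $q^{\kappa t^2/3}\le N\le q^{\kappa t^2}$, which give the last three. For the first, let $Y$ be a uniformly random valid word. A clustering $T$ with its best centers has cost
$$\frac1t\sum_sH(Y_s|T)\ge\frac{H(Y|T)}t\ge\frac{\ln(N/k)}t\ge1 .$$

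The reduction succeeds with probability at least $0.9$. After amplification, a distinguisher would therefore contradict Gap-ETH. ∎

### B.2 Proof of Proposition 1

Fix the cells and the forms. We use twice the following fact. If $S\subseteq[t]$ is random, $\mathbb P(I\subseteq S)\le p^{|I|}$ for all $I$, and $z\ge1$, then
$$\mathbb E\,z^{|S|}\le\sum_Iz^{|I|}p^{|I|}=(1+zp)^t. \tag{3}$$

**Number of points.** Let $\theta=\theta_1+\theta_2+\theta_3$. Every test space contains the affine functions. By (2), each word is valid with probability $p_0=q^{-\theta\binom t2}$. Two words that agree at exactly $j$ positions are both valid with probability $p_0^2q^{\theta\binom j2}\le p_0^2q^{0.004hj}$, by (1).

By Lemma 1(c), two independent uniform words agree on a given set $I$ with probability at most $q^{-h|I|/2}$. Let $\bar N=\mathbb EN=p_0|V|\ge q^{0.8th}$. Then (3) gives $\mathbb EN^2\le(1+o(1))\bar N^2$. Hence $N\ge\bar N/2$ with probability $1-o(1)$.

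**Directions.** Now let $\varphi$ be satisfiable. Fix a satisfying assignment, and give each cell $u$ a label $\sigma_u$ that selects only true literals. No conflict consists of two such labelled cells. Hence every $f_e$ has a factor of the form $\alpha_{u,\sigma_u}$.

Let $G'$ be the space of $v\in C_8\otimes\mathbb F^h$ with $\alpha_{u,\sigma_u}(v_s)=0$ for every position $s$ and every cell $u$ at $s$. Then $\dim G'\ge0.79th-0.75th=0.04th$.

Choose an inclusion-maximal $J\subseteq[t]$ for which the projection of $G'$ to the positions in $J$ has dimension at most $0.02h|J|$. Let $G$ be the kernel of this projection. Then $G\ne\{0\}$, so $|J|\le0.8t$ by Lemma 1(a). By maximality,
$$\text{the projection of }G\text{ to any }I\subseteq[t]\setminus J\text{ has dimension at least }0.02h|I|. \tag{4}$$

Let $\mathcal D$ be the set of $\mathbf v=(v^1,\dots,v^\ell)\in G^\ell$ such that $E_s(\mathbf v)=\mathrm{span}(v^1_s,\dots,v^\ell_s)$ has dimension $\ell$ for every $s\notin J$. By (4),
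$$|\mathcal D|\ge(1-\ell t\,q^{\ell-0.02h})|G|^\ell. \tag{5}$$

**Clusters.** For $y\in V$ and $\mathbf v\in\mathcal D$, put $B_s=y_s+E_s(\mathbf v)$. Call $(y,\mathbf v)$ *good* if, for all $s<s'$, the tests of $(s,s')$ vanish on $B_s\times B_{s'}$. Define
$$W(\mathbf v)=\Big\{\Big(\sum_{i\le\ell}\omega^i_sv^i_s\Big)_{s\in[t]}:\ \omega^1,\dots,\omega^\ell\in C_1\Big\}.$$
By Lemma 1(b), $W(\mathbf v)\subseteq V$. If such a combination is zero, then each $\omega^i$ vanishes outside $J$. It then has at least $0.2t$ zeros, so it is zero. Hence $\dim W(\mathbf v)=\ell\dim C_1\ge0.09\ell t$.

If $(y,\mathbf v)$ is good, then so is $(y',\mathbf v)$ for every $y'\in y+W(\mathbf v)$, since the sets $B_s$ are the same. In particular, all these $y'$ are valid. Consider the center that picks $s$ uniformly and then a uniform element of $B_s$. Every such $P_{y'}$ has divergence at most $\ell\ln q$ to it.

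**First moment.** Each form $\alpha_{u,\sigma_u}$ is constant on the set $B_s$ of its position. So every $f_e$ restricts to a polynomial of degree at most $2r-1$ on $B_s\times B_{s'}$. It follows that $\dim(\mathcal F^j_{ss'}|B_s\times B_{s'})$ depends only on $j$, $\dim B_s$ and $\dim B_{s'}$. The same is true for products of affine subspaces of $B_s$ and $B_{s'}$.

By counting monomials, lowering the dimension of one factor by one lowers these three restriction dimensions by at most
$$q^{2\ell},\qquad \ell+1,\qquad(2\ell+1)^{2r-2}, \tag{6}$$
respectively.

Thus $p=\mathbb P((y,\mathbf v)\text{ good}\mid y\text{ valid})$ does not depend on $y$ or $\mathbf v$. Let $\Gamma_y$ be the number of $\mathbf v$ with $(y,\mathbf v)$ good. Its mean, given that $y$ is valid, is $\mu=p|\mathcal D|$.

**Second moment.** Take $\mathbf v,\tilde{\mathbf v}\in\mathcal D$ and put $j_s=\dim(E_s(\mathbf v)\cap E_s(\tilde{\mathbf v}))$. Let $\tilde E_s$ be a complement of this intersection in $E_s(\tilde{\mathbf v})$, and put $\tilde B_s=y_s+\tilde E_s$.

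The products $B_s\times B_{s'}$ and $\tilde B_s\times\tilde B_{s'}$ have independent direction spaces and meet only at $(y_s,y_{s'})$. Take affine coordinates centered at that point and adapted to the two products. Every nonconstant monomial in the coordinates of one product vanishes on the other. So, for each test space, the restriction dimension on the union is the sum of the two restriction dimensions minus one.

Hence, given that $y$ is valid, the tests vanish on the two families of products independently. By (2), (6) and (1),
$$\mathbb P\big((y,\mathbf v)\text{ and }(y,\tilde{\mathbf v})\text{ good}\mid y\text{ valid}\big)\le p^2q^{0.0075\kappa\sum_{s<s'}(j_s+j_{s'})}\le p^2q^{0.0075h\sum_sj_s}.$$

Fix $\mathbf v$, and draw $\tilde v^1,\dots,\tilde v^\ell$ independently and uniformly from $G$. Let $S_i$ be the set of $s\notin J$ with
$$\tilde v^i_s\in E_s(\mathbf v)+\mathrm{span}(\tilde v^1_s,\dots,\tilde v^{i-1}_s).$$
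If $\tilde{\mathbf v}\in\mathcal D$, then $\sum_sj_s=\sum_i|S_i|$. By (4), given the earlier draws, $\mathbb P(I\subseteq S_i)\le q^{(2\ell-0.02h)|I|}$. Applying (3) $\ell$ times and then (5), we obtain
$$\frac{\mathbb E[\Gamma_y^2\mid y\text{ valid}]}{\mu^2}\le\frac{|G|^\ell}{|\mathcal D|}\big(1+q^{2\ell-0.0125h}\big)^{\ell t}\le1+q^{-0.01h}.$$

**Covering.** Call a valid word $y$ *poor* if $\Gamma_y<\mu/2$. By Chebyshev's inequality, the expected number of poor words is at most $4\bar Nq^{-0.01h}$. By Markov's inequality, with probability at least $0.95-o(1)$, there are at most $\bar Nq^{-\ell t}$ poor words and $\sum_y\Gamma_y\le20\bar N\mu$.

On this event, there are at most $20\bar N\mu\,q^{-0.09\ell t}$ pairs consisting of some $\mathbf v$ and a good coset of $W(\mathbf v)$. Every valid word that is not poor lies in at least $\mu/2$ of them. By random selection, some $\lceil40\bar Nq^{-0.09\ell t}\ln(eN)\rceil$ cosets cover all these words.

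Use one center for each selected coset and one for each poor word. Since $\bar N\le2N$ and $\ln N=O(t^2)$, the total is at most $k$. ∎

### B.3 Proof of Proposition 2

Given lists $X_s\subseteq\mathbb F^h$, call a pair of positions $s<s'$ *clean* if all its tests vanish on $X_s\times X_{s'}$. The following lemma is proved in Appendix B.4.

**Lemma 2.** *If $\varphi$ is $\eta$-far, then with probability at least $0.95-o(1)$ there is no set of at least $t/20$ positions, with lists of size at least $q^{\ell/100}$, in which all but $t^{7/4}$ pairs are clean.*

Put $\epsilon=1/2000$ and $\gamma=\epsilon/4=1/8000$. A word *covers* the $\binom t2$ pairs of its symbols.

**Step 1: a consequence of the type-1 tests.** With probability $1-o(1)$, the following holds for every nonempty $X$ with $|X|\le q^{\gamma t}$ and every $R\ge1$:
$$\text{any }R\text{ words of }Z(X)\text{ cover at most }2h|X|+2\gamma t^2R\text{ distinct pairs.} \tag{7}$$

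Indeed, a word with more than $0.9t$ symbols in $X$ is determined by those symbols. So, for $|X|=x$, there are at most $(tq^h)^x(x+1)^{tR}$ choices of $X$ and the $R$ words. Each covered pair passes its type-1 test independently with probability $1/q$. The failure probability is therefore at most
$$\sum_{x,R\ge1}q^{-x(h-\log_qt)-R(\gamma t^2-t)}=o(1).$$
From now on, assume (7) and the conclusion of Lemma 2.

**Step 2: reduction to sets of $O(t)$ symbols.** Let $|X_0|\le q^{\gamma t}$, with $Z(X_0)$ nonempty. Among nonempty sets of at most $|X_0|$ symbols, choose $X$ maximizing $|Z(X)|/\sqrt{|X|}$. Put $Z=Z(X)$. Then $|Z(X_0)|\le q^{\gamma t/2}|Z|$.

Call a symbol *light* if it belongs to at most $4t|Z|/|X|$ words of $Z$. Fewer than $|X|/4$ symbols are not light. By the choice of $X$, at most $|Z|/2$ valid words have more than $0.9t$ such symbols. So at least half of the words of $Z$ have at least $t/10$ light symbols.

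Select words of $Z$ greedily, as long as some word covers at least $\epsilon t^2$ pairs not covered by the words already selected. By (7), the number $R$ of selected words satisfies
$$Rt\le4\kappa|X|/\epsilon .$$
Afterwards, every word of $Z$ has fewer than $\epsilon t^2$ uncovered pairs.

Put $B=1280\kappa/\epsilon$. Call a symbol *popular* if it belongs to more than $B$ selected words. There are at most $Rt/B$ popular symbols. So the light popular symbols have at most
$$\frac{Rt}B\cdot\frac{4t|Z|}{|X|}\le\frac{t|Z|}{80}$$
occurrences in $Z$, and at most $|Z|/4$ words contain $t/20$ or more of them. Hence at least $|Z|/4$ words of $Z$ have more than $t/20$ symbols that are not popular.

In each such word, some non-popular symbol $z$ lies in fewer than $2\epsilon t^2/(t/20)=t/50$ uncovered pairs. Let $\mathcal K_z$ be the set of symbols of the selected words that contain $z$. Then $|\mathcal K_z|\le Bt$, and the word has at most $t/50$ symbols outside $\mathcal K_z$. There are at most $Rt$ possibilities for $z$. Therefore
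$$|Z(X_0)|\le q^{\gamma t/2}\cdot4Rt\cdot\Phi\le q^{2\gamma t}\,\Phi, \tag{8}$$
where $\Phi$ is the largest number of valid words with at most $t/50$ symbols outside a single set $\mathcal K$ of size at most $Bt$.

**Step 3: reduction to almost clean lists.** We use the argument of Kleitman and Winston (1982). Fix $\mathcal K$ and a word $y$ counted for it. Start with $\mathcal K'=\mathcal K$. While some symbol of $y$ in $\mathcal K$ is incompatible with more than $\sqrt t$ symbols of $\mathcal K'$, record it and delete those symbols from $\mathcal K'$. At the end, let $\mathcal K''$ consist of the symbols of $\mathcal K'$ that are incompatible with at most $\sqrt t$ symbols of $\mathcal K'$.

Since $y$ is valid, all its symbols in $\mathcal K$ lie in $\mathcal K''$. At most $B\sqrt t$ symbols are recorded, and they determine $\mathcal K''$. So only $q^{o(t)}$ sets $\mathcal K''$ arise.

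View $\mathcal K''$ as one list for each position. At most $Bt^{3/2}\le t^{7/4}$ pairs of positions are not clean. By Lemma 2, fewer than $t/20$ of the lists have size at least $q^{\ell/100}$.

At each other position, record $y_s$ if it is in the list, and a blank otherwise. Two words with the same record differ at fewer than $t/20+t/50<t/10$ positions, so they are equal. Hence $\Phi\le q^{\ell t/100+o(t)}$, and (8) completes the proof. ∎

### B.4 Proof of Lemma 2

We need two auxiliary statements, proved in Appendices B.5 and B.6. The first concerns only the cells.

**Lemma 3.** *Let $\varphi$ be $\eta$-far. With probability at least $0.95-o(1)$:*

- *(a) there are at most $c_Km$ conflicts, where $c_K$ depends only on $K$ and $\Delta$;*
- *(b) for any labelling of at least $\beta m$ cells and any set $\mathcal E$ of at most $\xi t^2$ pairs of positions, two of the labelled cells form a conflict whose pair of positions is not in $\mathcal E$.*

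For the second, call a nonempty set $X\subseteq\mathbb F^g$ *regular* if $\ell/200\le g\le A\ell$ and every nonempty $Y\subseteq X$ satisfies
$$\operatorname{rank}Y\ge g-200A\log_q(|X|/|Y|). \tag{9}$$

**Lemma 4.** *Let $X\subseteq\mathbb F^g$ and $X'\subseteq\mathbb F^{g'}$ be regular. Let $\Lambda$ be a space of functions on $X\times X'$ that contains all polynomials of degree at most $2r-1$ and has dimension less than $\ell^{2r-1/2}$. Consider sequences $\alpha_1,\dots,\alpha_{2r}$ of linear forms, the first $r$ on $\mathbb F^g$ and the last $r$ on $\mathbb F^{g'}$. One can assign to every prefix a subspace $D(\alpha_1,\dots,\alpha_{j-1})$ of the space of choices for $\alpha_j$, with at most one tenth of its dimension, so that*
$$\alpha_1\cdots\alpha_{2r}\in\Lambda\quad\Longrightarrow\quad\alpha_j\in D(\alpha_1,\dots,\alpha_{j-1})\ \text{ for some }j .$$

Fix cells that satisfy Lemma 3. We exclude three events, each of probability $o(1)$, and show that lists as in Lemma 2 cannot exist outside them. Below, $c_\ell$ denotes constants that may depend on $\ell$ but not on $\kappa$.

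**Step 1: the ranks are $O(\ell)$.** Suppose that $t/40$ of the lists have rank at least $A\ell$. Choose $A\ell$ independent vectors from each. At least $t^2/4000$ pairs of these positions are clean.

There are at most $2^{t+t^2}q^{A\ell\kappa t^2/40}$ choices of the positions, the clean pairs and the vectors. Bilinear forms take arbitrary values on a product of two independent sets, and $\theta_2\ge\kappa/(1000\ell)$. By (2), each choice passes the type-2 tests with probability at most
$$q^{-\theta_2A^2\ell^2t^2/4000}\le q^{-A\ell\kappa t^2/4}.$$
The union bound is $o(1)$. So we may assume that there is a set $I$ of exactly $t/40$ positions whose lists have rank less than $A\ell$.

Replace each of these lists by a nonempty subset $X_s$ that maximizes
$$\log_q|X_s|-\frac{\operatorname{rank}X_s}{200A}.$$
The maximum is at least $\ell/100-\ell/200$. Hence $g_s=\operatorname{rank}X_s\ge\ell/200$, and maximality gives (9). Thus $X_s=\phi_s(\hat X_s)$ for a regular set $\hat X_s\subseteq\mathbb F^{g_s}$ and an injective linear map $\phi_s:\mathbb F^{g_s}\to\mathbb F^h$. Clean pairs remain clean.

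We call the data $(I,(g_s,\hat X_s,\phi_s)_{s\in I})$ a *configuration*. Its total rank $g_*=\sum_{s\in I}g_s$ satisfies
$$\ell t/8000\le g_*\le A\ell t/40. \tag{10}$$
There are at most $c_\ell^{\,t}$ choices of $I$, the $g_s$ and the $\hat X_s$. For each, there are at most $q^{hg_*}$ choices of the $\phi_s$.

**Step 2: most pairs are narrow.** For $s<s'$ in $I$, let $\Lambda_{ss'}$ be the pullback of $\mathcal F^3_{ss'}$ to $\hat X_s\times\hat X_{s'}$. Call the pair *narrow* if $\dim\Lambda_{ss'}<\ell^{2r-1/2}$. This depends on the forms but not on the tests.

Condition on the forms. Fix a configuration and $\lceil\xi t^2/2\rceil$ pairs that are not narrow. By (2), they are all clean with probability at most
$$q^{-\theta_3\ell^{2r-1/2}\xi t^2/2}\le q^{-\xi\kappa\ell^{3/2}t^2/(1600\cdot9^r)}\le q^{-A\ell\kappa t^2},$$
where the last step holds for large $\ell$. By (10), there are at most $2^{t^2}c_\ell^{\,t}q^{A\ell\kappa t^2/40}$ choices, so the union bound is $o(1)$.

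Hence we may assume that all but $\xi t^2/2+t^{7/4}\le\xi t^2$ pairs of our configuration are narrow.

**Step 3: no such configuration exists.** This step uses only the randomness of the forms. Fix the following:

- a configuration;
- a set $\mathcal E$ of at most $\xi t^2$ pairs of positions in $I$;
- for each other pair in $I$, a space $\Lambda_{ss'}$ satisfying the assumptions of Lemma 4.

The last two items can be chosen in at most $c_\ell^{\,t^2}$ ways. Call a conflict *active* if its positions lie in $I$ and their pair is not in $\mathcal E$. We bound the probability of the event $\mathcal B$ that, for every active conflict $e$, the pullback of $f_e$ lies in the corresponding $\Lambda_{ss'}$.

For $\nu=(u,\sigma)$ with $u$ at position $s\in I$, put $g(\nu)=g_s$ and $\hat\alpha_\nu=\alpha_\nu\circ\phi_s$. These pulled-back forms are independent and uniform. Reveal them in a fixed order in which positions are nondecreasing, and list the factors of each $f_e$ in that order.

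Call $\nu$ *special* if, for some active conflict $e$, the form $\hat\alpha_\nu$ is a factor of the pullback of $f_e$ and lies in the subspace that Lemma 4 assigns to the preceding factors. Let $d_\nu$ be the number of conflicts in whose polynomial $\alpha_\nu$ appears. Given the earlier forms,
$$\mathbb P(\nu\text{ is special})\le d_\nu\,q^{-0.9g(\nu)}. \tag{11}$$

Suppose that $\mathcal B$ holds. By Lemma 4, every active conflict has a special factor. Call a cell $u$ at a position in $I$ *cheap* if at most one pair $(u,\sigma)$ is special. Give it that label $\sigma$, or any label if there is none.

If two cheap cells with these labels formed an active conflict $e$, then $f_e$ would have no special factor, because $f_e$ omits exactly those two labels. So Lemma 3(b) implies that fewer than $\beta m$ cells are cheap. By (10) and the values of $A$ and $\beta$,
$$\sum_{\nu\text{ special}}g(\nu)\ge2\Big(\frac34hg_*-\beta mA\ell\Big)\ge1.4\,hg_* .$$

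Now sum (11) over all possible special sets, and use $\sum_\nu d_\nu\le2rc_Km$ from Lemma 3(a):
$$\mathbb P(\mathcal B)\le q^{-1.26hg_*}\prod_\nu(1+d_\nu)\le q^{-1.26hg_*}e^{2rc_Kth}.$$
The union bound over all choices is therefore at most
$$c_\ell^{\,t+t^2}\,e^{2rc_Kth}\,q^{-0.26\,\ell th/8000}.$$
For large $\ell$, the product of the last two factors is at most $e^{-th}=e^{-\kappa t^2}$. For large $\kappa_0$, the whole expression is then $o(1)$. ∎

### B.5 Proof of Lemma 3

Call two slots *linked* if their clauses share a variable. Given the clause in one slot, this has probability at most $3\Delta/M$.

Let $w_{ss'}$ count the linked pairs of slots between positions $s<s'$, and put $\bar w=3\Delta(Km/t)^2/M$. Two distinct pairs of slots are both linked with probability at most $(3\Delta/M)^2$. Hence $\mathbb Ew_{ss'}^2\le\bar w+\bar w^2$. So, with probability at least $0.95$,
$$\sum_{s<s'}w_{ss'}^2\le20t^2(1+\bar w)^2 .$$
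Since $t^2\le m\le M$, the Cauchy–Schwarz inequality then gives, for every set $\mathcal E$ of pairs,
$$\sum_{(s,s')\in\mathcal E}w_{ss'}\le\sqrt{20|\mathcal E|/t^2}\;(1+3\Delta K^2)\,m. \tag{12}$$
Each linked pair accounts for at most $|\Sigma|^2$ conflicts. Taking $\mathcal E$ to be all pairs proves (a).

For (b), two further events hold with probability $1-o(1)$. First, the number of linked pairs within a single position, summed over positions, is $o(M)$, since its mean is at most $t\bar w=O(t)$. Second, every set of at least $\beta m$ cells contains all but at most $\eta M/3$ clauses. Indeed, this fails with probability at most $2^{m+M}e^{-\eta\beta mK/3}$, which is $o(1)$ for large $K$.

Fix a labelling and a set $\mathcal E$ as in (b). Call a clause *spoiled* if it occurs in a linked pair of slots that lies within one position or across a pair in $\mathcal E$. By (12), for small $\xi$, at most $\eta M/3$ clauses are spoiled.

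Thus more than $(1-\eta)M$ clauses are unspoiled and occur in a labelled cell. For each, take the literal selected at one such occurrence. Since $\varphi$ is $\eta$-far, two of these literals contradict each other. Their slots are linked and their clauses are unspoiled. Hence their cells form the required conflict. ∎

### B.6 Proof of Lemma 4

The proof is a triangularity argument. It is related to lower bounds on the dimension of low-degree polynomials on large sets, such as that of Ben-Eliezer et al. (2012).

Call a sequence of length $2r$ *bad* if its product lies in $\Lambda$. Call a shorter sequence bad if the forms that extend it by one step to a bad sequence span more than one tenth of the available dimension. For a prefix that is not bad, let $D$ be this span. For a bad prefix, let $D=\{0\}$.

It suffices to show that the empty sequence is not bad. For then, given a bad sequence of length $2r$, the length $j$ of its shortest bad prefix satisfies the conclusion.

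Put $b=\lceil\ell^{1-1/(4r)}\rceil$ and $\delta=q^{-b}/(2A\ell)$. We prove the following by downward induction on $j$.

*Claim.* Let a prefix of length $j$ be bad. Let $Y\subseteq X$ and $Y'\subseteq X'$ have densities at least $\delta^{\min(j,r)}$ and $\delta^{\max(j-r,0)}$. Then there are $b^{2r-j}$ functions of the form $\prod_{i>j}(\alpha_i-c_i)$, with $c_i\in\mathbb F$, that are linearly independent on $Y\times Y'$. In each of them, the forms $\alpha_i$ complete the prefix to a bad sequence.

For $j=2r$, take the constant function $1$. Now let $j<r$. The case $r\le j<2r$ is the same with $Y'$ in place of $Y$.

Set $Y^0=Y$. For $i=1,\dots,b$, we construct a set $Y^i\subseteq Y^{i-1}$ with $|Y^i|\ge|Y^{i-1}|/q$, as follows.

We first show that some form $\alpha^i$ extends the prefix to a bad sequence and takes no single value on more than a $1-1/(2g)$ fraction of $Y^{i-1}$. Suppose not. Then more than $g/10$, and at most $g$, independent forms are simultaneously constant on at least half of $Y^{i-1}$. That subset has rank less than $0.9g+1$ and density at least $\delta^r$ in $X$. By (9),
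$$g/10-1<200Ar\big(b+\log_q(2A\ell)\big).$$
The right side is $o(\ell)$ as $\ell\to\infty$, while $g\ge\ell/200$. This is impossible for large $\ell$.

Let $c^i$ be the most frequent value of $\alpha^i$ on $Y^{i-1}$. Put
$$Y^i=\{x\in Y^{i-1}:\alpha^i(x)=c^i\},\qquad U^i=Y^{i-1}\setminus Y^i .$$
Then $|Y^i|\ge|Y^{i-1}|/q$ and $|U^i|\ge\delta|Y|$. Apply the induction hypothesis to the prefix extended by $\alpha^i$ and to $U^i\times Y'$. Call the resulting family $\mathcal H_i$.

The functions $(\alpha^i-c^i)f$, for $i\in[b]$ and $f\in\mathcal H_i$, are independent on $Y\times Y'$. To see this, take a nontrivial linear relation, and let $i$ be the largest index that occurs in it. On $U^i$, all factors $\alpha^{i'}-c^{i'}$ with $i'<i$ vanish, whereas $\alpha^i-c^i$ vanishes nowhere. The relation therefore contradicts the independence of $\mathcal H_i$ on $U^i\times Y'$. This proves the claim.

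If the empty sequence were bad, the claim would give $b^{2r}\ge\ell^{2r-1/2}$ independent functions on $X\times X'$. Each differs from the product of a bad sequence by a polynomial of degree at most $2r-1$, so each lies in $\Lambda$. This contradicts the bound on $\dim\Lambda$. ∎

### B.7 Proof of Theorem 2

We use the following fact (Li and El Gamal, 2018; Li and Anantharam, 2021). If $P\ll\Pi$ and $Z_1,Z_2,\dots$ are i.i.d. from $\Pi$, then, using additional randomness, one can choose an index $J$ such that
$$Z_J\sim P,\qquad \mathbb E[J\mid Z_J=z]\le1+P(z)/\Pi(z).$$

Let $I$ be uniform on $[N]$, and let $X_1,X_2,\dots$ be i.i.d. from $P_I$ given $I$. Write $\Pi_j$ for the law of $X^j=(X_1,\dots,X_j)$. Write $Q_z$ for the law of $X_{j+1}$ given $X^j=z$.

Put $s=\lceil\sqrt{\ln N/(1+\mathrm{OPT})}\,\rceil$. By the chain rule,
$$\sum_{j<s}\mathbb E\,D_{KL}(P_I\|Q_{X^j})=H(I)-H(I|X^s)\le\ln N .$$
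Fix $j<s$ whose term is at most $(\ln N)/s$. The algorithm tries every $j\le\sqrt{\ln N}$ and keeps the best solution.

Draw $Z_1,\dots,Z_{N^2}$ independently from $\Pi_j$. For $b\in[k]$, form
$$\frac1{2N}\sum_{i\in[N]}P_i+\sum_{l\ge1:\ (l-1)k+b\le N^2}\frac{Q_{Z_{(l-1)k+b}}}{4l^2}.$$
This vector has mass at most one. Let the $b$-th center be its normalization.

For the analysis, extend the sequence $(Z_i)$ indefinitely and apply the fact above with $P=P_I^{\otimes j}$. Then $(I,Z_J)$ has the law of $(I,X^j)$. Put $R=P_I^{\otimes j}(Z_J)/\Pi_j(Z_J)\le N$.

The event $J>N^2$ has probability at most $2/N$, and on it $P_I$ costs at most $\ln(2N)$. Otherwise, $P_I$ costs at most $D_{KL}(P_I\|Q_{Z_J})+2\ln\lceil J/k\rceil+\ln4$. By Jensen's inequality,
$$\mathbb E\ln\lceil J/k\rceil\le\mathbb E\ln(1+R/k).$$

Fix an optimal clustering. Let $\pi$ be the fraction of the points in the cluster of $I$, and let $\Pi'$ be the average of $P_i^{\otimes j}$ over that cluster. Put $R'=P_I^{\otimes j}(Z_J)/\Pi'(Z_J)$. Then $R\le R'/\pi$, $\ \mathbb E[1/R']\le1$, and $\mathbb E[1/(k\pi)]\le1$. Since the mixture minimizes the average divergence within a cluster, $\mathbb E\ln R'\le j\cdot\mathrm{OPT}$. Therefore
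$$\mathbb E\ln\Big(1+\frac Rk\Big)\le\mathbb E\ln R'+\mathbb E\ln\Big(1+\frac1{R'}\Big)+\mathbb E\ln\Big(1+\frac1{k\pi}\Big)\le j\cdot\mathrm{OPT}+2\ln2 .$$

The expected cost is thus at most
$$\frac{\ln N}s+2(s-1)\,\mathrm{OPT}+O(1)\le3\sqrt{(1+\mathrm{OPT})\ln N}+O(1).\qquad∎$$
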